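# A statistical query trichotomy for multi-dividing ontology learning under feature independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dividing ontology learning scores the concepts of $k$ branches so as to maximize a weighted sum of pairwise areas under the ROC curve. We ask how costly it is to come within $\varepsilon$ of the best additive score in $p$ features whose components have at most $d$ monotone pieces. The learner may return any score. The only distributional assumption is that one prescribed mixture of the branches has independent features.

For fixed $k$, weights (not all zero) and mixture, an algebraic test separates three cases. In the first, time $(pd/\varepsilon)^{O(\log(1/\varepsilon))}$ suffices. In the second, the exponent becomes $O(\varepsilon^{-2}\log(1/\varepsilon))$. For statistical query learners the first exponent is optimal, and the second is optimal up to the logarithm. In the third case such learners need superpolynomial cost at a fixed accuracy. The algorithms rest on a dimension-free approximation theorem: under any product distribution, $O(j^2\log(j/\delta))$-wise independence determines, to within $\delta$, the mean of every $[0,1]$-valued polynomial of degree $j$ in the rank of an additive score.

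**Keywords:** Ontology, Multi-dividing setting, Linear combination, Multipartite ranking, Agnostic learning, Bounded independence

## Introduction

An ontology arranges the concepts of a domain in a graph, most often a tree. The multi-dividing method describes each concept by a feature vector and learns a real score that puts the main branches of the tree in a prescribed order. The quality of the score is the sum of the areas under the ROC curve (AUCs) over all pairs of branches. In statistics this task is called multipartite ranking.

Gao and Chen [1] studied scores that are linear combinations of basis functions of single features. They showed that the best empirical value of the criterion converges to the best population value. They also noted that optimizing the 0-1 criterion is impractical in high dimension, and that its smooth substitute has no known optimality guarantee. This leaves open when the value to which their theorem refers can be reached by an efficient learner. We answer that question, in the statistical query model, for all pair weights and all assumptions of the form "this mixture of the branches has independent features".

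Gao and Farahani [2] gave generalization bounds for convex multi-dividing losses. Uematsu and Lee [3] found the best unrestricted score for three classes and for weights satisfying a scale condition. Our alignment condition below has the same rank-two form as theirs. Guruswami and Raghavendra [4] proved that finding a halfspace with nearly maximal agreement is NP-hard. That problem is the case of two branches, one of them a point mass, with the output required to be linear. We therefore allow an arbitrary output.

The closest complexity results concern classification. Kalai et al. [5] learned halfspaces agnostically under Gaussian and uniform distributions with exponent $O(\varepsilon^{-4})$. Blais et al. [6] treated general product distributions. Feldman et al. [7] and Pesenti et al. [8] gave general methods that yield the exponent $\varepsilon^{-2}$, up to a logarithm, on the cube and in Gaussian space. Diakonikolas et al. [9] proved that statistical queries need the exponent $\Omega(\varepsilon^{-2})$. Our second case has the same order. It also permits branches with no distributional restriction at all, for which approximation in mean is not enough.

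Diakonikolas et al. [10] showed that bounded independence fools halfspaces, and Gopalan et al. [11] extended this to a wide class of product distributions. For a threshold the error of $m$-wise independence can be of order $m^{-1/2}$ (see Derksen et al. [12]). For the mean rank, our approximation theorem gives an error exponentially small in $m$, without moment assumptions.

The next section fixes the setting. We then state and prove the two theorems, apply them to the criterion of [1], and close with open problems.

## Ontology learning problem

A concept is a vector $v\in\mathbb R^p$. A function $f(v)=\sum_{t=1}^p g_t(v_t)$ with Borel components $g_t$ is called *additive*. Let $\mathcal A_d$ consist of the additive functions for which every set $\{g_t>s\}$ is a union of at most $d$ intervals. This holds whenever each $g_t$ has at most $d$ monotone pieces. For polynomial bases, step functions and splines of fixed degree, the hypothesis space of [1],
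$$\mathcal F_d=\Big\{\sum_{t=1}^p\sum_{q=1}^d\beta_{tq}\phi_q(v_t)\Big\},$$
lies in $\mathcal A_{O(d)}$.

### Multi-dividing ontology setting

Branch $a\in\{1,\dots,k\}$ has an unknown distribution $\mathcal D_a$, which the learner can sample. For finite signed measures $\sigma,\sigma'$ and a score $h$, put
$$\langle\sigma,\sigma'\rangle_h=\tfrac12\iint\operatorname{sgn}\big(h(v)-h(v')\big)\,d\sigma(v)\,d\sigma'(v').$$
We omit $h$ when it is the identity on $\mathbb R$. For a skew-symmetric $k\times k$ matrix $c$, the criterion is
$$A_c(h)=\sum_{a<b}c_{ab}\langle\mathcal D_a,\mathcal D_b\rangle_h .$$
When $c_{ab}=1$ for $a<b$, this differs by a constant from the standard multi-dividing criterion, in which ties count one half.

Write $c(x,y)=x^{\mathsf T}cy$. If $\mathcal D_a=\sum_i x_{i,a}\sigma_i$ for vectors $x_i\in\mathbb R^k$ and signed measures $\sigma_i$, antisymmetry gives
$$A_c(h)=\sum_{i<l}c(x_i,x_l)\langle\sigma_i,\sigma_l\rangle_h. \tag{1}$$

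Fix a probability vector $\lambda\in\mathbb R^k$. The *learning problem* $(c,\lambda)$ is the following. We are promised that $\mu=\sum_a\lambda_a\mathcal D_a$ is a product measure, with unknown and arbitrary marginals. With probability at least $2/3$ we must return a score $h$ such that
$$A_c(h)\ge\sup_{f\in\mathcal A_d}A_c(f)-\varepsilon .$$
A branch with $\lambda_a=0$ is called *free*, since the promise says nothing about it.

A statistical query (SQ) learner [13] sees no samples. It submits an index $a$ and a function with values in $[-1,1]$, and receives the mean of that function under $\mathcal D_a$ up to an error $\tau$. Its *cost* is the number of queries divided by $\tau^2$. In running times, comparing two feature values counts as one step.

## Main result and proof

Call $(c,\lambda)$ *aligned* if, for some $s\in\mathbb R^k$,
$$c_{ab}=s_a\lambda_b-s_b\lambda_a\qquad\text{for all }a,b.$$
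Say that it has a *conflict* if there are free branches $z,z'$ and a vector $x\ge0$ with $(cx)_z>0>(cx)_{z'}$. In words, the criterion wants the two free branches on opposite sides of a group of concepts with composition $x$.

**Theorem 1** *Fix $k\ge2$, a rational skew-symmetric $c\ne0$ and a rational probability vector $\lambda$. There is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, with constants depending only on $(c,\lambda)$.*

*(i) If $(c,\lambda)$ has no conflict and is aligned, the problem can be solved in time $(pd/\varepsilon)^{O(\log(1/\varepsilon))}$. Every SQ learner has cost $p^{\Omega(\log(1/\varepsilon))}$ when $p\ge\varepsilon^{-5}$.*

*(ii) If $(c,\lambda)$ has no conflict and is not aligned, the problem can be solved in time $(pd/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Every SQ learner has cost $p^{\Omega(\varepsilon^{-2})}$ when $p\ge\varepsilon^{-5}$.*

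*(iii) If $(c,\lambda)$ has a conflict, every SQ learner has cost $\exp\big(\Omega((\log p/\log\log p)^2)\big)$ as $p\to\infty$, already for $\varepsilon=\varepsilon_0$.*

*The lower bounds hold on $\{-1,0,1\}^p$, even when the learner only has to compete with linear functions. On this domain the algorithms are SQ learners whose cost obeys the stated time bounds.*

For the second theorem, let $Y$ have independent coordinates, let $f$ be additive, and let $F$ be the distribution function of $f(Y)$. The *rank* of $v$ is
$$U_f(v)=(1-W)\,F(f(v)-)+W\,F(f(v)),$$
where $W$ is an independent uniform variable on $[0,1]$. Thus $U_f(Y)$ is uniform. The *mid-rank* is obtained by putting $W=1/2$. Call $X$ an *$m$-copy* of $Y$ if any $m$ or fewer coordinates of $X$ have the same joint law as the corresponding coordinates of $Y$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $Y$ have independent coordinates, let $f$ be additive, and let $G:[0,1]\to[0,1]$ be a polynomial of degree at most $j$, where $j\ge1$. If $0<\delta\le1/2$ and $X$ is an $m$-copy of $Y$ with $m\ge Cj^2\log(j/\delta)$, then*
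$$\Big|\mathbb E\,G(U_f(X))-\int_0^1G(u)\,du\Big|\le\delta .$$

### Approximation of ranks

In this subsection $C$ denotes absolute constants, and $X$ and $Y$ are independent of each other. We use two classical facts about a polynomial $G$ as in Theorem 2 (see [14]): $|G'|\le j^2$ on $[0,1]$, and the absolute values of its coefficients sum to at most $C^j$. We also use Esseen's inequality [15]. For independent real variables $Y_t$ with independent copies $Y_t'$, it states that
$$\sup_s\mathbb P\Big(s\le\sum_tY_t\le s+1\Big)\le C\Big(\sum_t\mathbb E\min\{1,(Y_t-Y_t')^2\}\Big)^{-1/2}. \tag{2}$$

The first lemma follows the division into low and high variance used by Gopalan, Kane and Meka [16]. The damping factor plays the role of the noise in Haramaty et al. [17].

**Lemma 1** *Let $X$ be an $m$-copy of $Y$ with $m\ge2$, and let $g$ be additive. Let $\Phi_X$ and $\Phi$ be the characteristic functions of $g(X)$ and $g(Y)$. If $\theta=\theta_1+\dots+\theta_l$, then*
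$$|\Phi_X(\theta)-\Phi(\theta)|\prod_{i=1}^l|\Phi(\theta_i)|\le2e^{-m/(Cl)}.$$

**Proof of Lemma 1.** We may take $m$ even. Let $\Phi_t$ be the characteristic function of $g_t(Y_t)$, and set
$$V(\theta)=\sum_t\big(1-|\Phi_t(\theta)|^2\big)=\tfrac12\sum_t\mathbb E\big|e^{i\theta(g_t(Y_t)-g_t(Y_t'))}-1\big|^2 .$$
The function $\sqrt V$ is subadditive, and $|\Phi|\le e^{-V/2}$. Hence
$$\prod_i|\Phi(\theta_i)|\le e^{-V(\theta)/(2l)}. \tag{3}$$

Let $\xi_t(y)\in(-\pi,\pi]$ be congruent to $\theta g_t(y)-\arg\Phi_t(\theta)$ modulo $2\pi$. Then $\mathbb E\cos\xi_t(Y_t)=|\Phi_t(\theta)|$. Since $1-\cos\xi\ge2\xi^2/\pi^2$, we get $\sum_t\mathbb E\xi_t(Y_t)^2\le5V(\theta)$.

Put $T(v)=\sum_t(\xi_t(v_t)-\mathbb E\xi_t(Y_t))$. The functions $e^{i\theta g}$ and $e^{iT}$ differ by a constant factor of modulus one. The summands of $T(Y)$ are independent, centred and bounded by $2\pi$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ therefore gives an absolute $C_1\ge1$ with
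$$\frac{\mathbb E\,T(Y)^m}{m!}\le2^{-m}\,\mathbb E\cosh(2T(Y))\le2^{-m}e^{C_1V(\theta)}.$$
The first $m$ moments of $T(X)$ and $T(Y)$ agree. Taylor's formula for $e^{iT}$ yields
$$|\Phi_X(\theta)-\Phi(\theta)|\le2\min\{1,2^{-m}e^{C_1V(\theta)}\}\le2\big(2^{-m}e^{C_1V(\theta)}\big)^{1/(2C_1l)}.$$
Multiplying by (3) finishes the proof. $\square$

Lemma 1 cannot simply be integrated over $\theta$, because a score may involve arbitrarily many scales. The next lemma bounds their number independently of $p$. Its aim resembles that of Servedio's low-weight approximators [18], and its last step is the classical vertex bound for threshold weights. Let $\psi(y)=1/(1+e^{-y})$.

**Lemma 2** *Let $J\ge2$ be an integer. Suppose that the independent variables $Y_t$ take finitely many values, have median $0$, and satisfy $\sum_t\mathbb E\min\{1,Y_t^2\}=J^2$. Let $r$ be the mid-rank of $f(v)=\sum_tv_t$. Then there is an additive $g$ such that, with $\rho(v)=\mathbb E\psi(g(v)-g(Y))$, every $2$-copy $X$ of $Y$ satisfies*
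$$\mathbb E\big(r(X)-\rho(X)\big)_+\le C/J,\qquad\mathbb E|g(X)-g(Y)|\le e^{CJ^6}.$$

**Proof of Lemma 2.** *Smoothing.* As the median is zero, $\mathbb P(|Y_t-Y_t'|>y)\ge\frac12\mathbb P(|Y_t|>y)$. By (2), $f(Y)$ gives mass at most $C/J$ to each unit interval. Also $|\frac12+\frac12\operatorname{sgn}y-\psi(y)|\le e^{-|y|}$. Thus, for all $v$,
$$r(v)\le\mathbb E\psi(f(v)-f(Y))+C/J. \tag{4}$$

*Rounding the large values.* Let $\nu$ be the sum of the laws of the $Y_t$, restricted to $\{|y|>1\}$. Its mass is at most $J^2$. If $\nu=0$, take $g=f$; the two claims follow from (4) and the variance of $f$.

Otherwise choose greedily points $y_1<\dots<y_M$ of the support of $\nu$, ending with its maximum, so that $\nu((y_{i-1},y_i))\le J^{-3}$ for all $i$ and $M\le J^5+1$. Here $y_0=-\infty$. For $y$ in the support let $y^+$ be the least $y_i\ge y$, and for $|y|\le1$ let $y^+=y$. Put $f^+(v)=\sum_tv_t^+$. We claim that, for every real $s$,
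$$\mathbb E\psi(f^+(Y)-s)-\mathbb E\psi(f(Y)-s)\le C/J. \tag{5}$$

Define $\Delta_t(z)=\mathbb E[\psi(z+Y_t^+)-\psi(z+Y_t)]\ge0$. By the choice of the points,
$$\sum_t\Delta_t(z)\le J^{-3}\sum_i\big(\psi(z+y_i)-\psi(z+y_{i-1})\big)\le J^{-3}.$$
Since $|(\log\psi')'|\le1$, we also have $\Delta_t(z)\le e\,\Delta_t(z+y)$ for $|y|\le1$.

Now round each coordinate independently with probability $\eta$. Let $R$ be the resulting sum minus $s$, and let $R_t$ be $R$ with its $t$-th term left out. Then
$$\frac{d}{d\eta}\mathbb E\psi(R)=\sum_t\mathbb E\Delta_t(R_t).$$
If $\mathbb P(|Y_t|\le1)\ge1/2$, then $\mathbb E\Delta_t(R_t)\le2e\,\mathbb E\Delta_t(R)$. These indices contribute at most $2eJ^{-3}$ in total. There are at most $2J^2$ other indices, and each contributes at most $J^{-3}$. Integrating over $\eta\in[0,1]$ proves (5).

Since $f\le f^+$ and $\psi(-y)=1-\psi(y)$, inequalities (4) and (5) give
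$$r(v)\le\mathbb E\psi(f^+(v)-f^+(Y))+C/J. \tag{6}$$

*Compressing the scales.* Write
$$f^+(X)-f^+(Y)=\mathbf y\cdot N+T_0,\qquad\mathbf y=(y_1,\dots,y_M).$$
Here $N_i$ is the difference between the numbers of coordinates of $X$ and of $Y$ rounded to $y_i$, and $T_0$ collects the coordinates in $[-1,1]$. We have $\mathbb E\|N\|_1\le2J^2$, and pairwise independence gives $\mathbb ET_0^2\le2J^2$. With $B=J^3$, the event $\{\|N\|_1\le B,\ |T_0|\le B\}$ has probability at least $1-C/J$.

Impose the following constraints on $\mathbf y'\in\mathbb R^M$, for all integer vectors $n$ with $\|n\|_1\le B$:
$$\mathbf y'\cdot n=\mathbf y\cdot n\quad\text{if }|\mathbf y\cdot n|\le2B,\qquad\mathbf y'\cdot n\ge2B\quad\text{if }\mathbf y\cdot n>2B.$$
This polyhedron contains $\mathbf y$. It contains no line, because every coordinate is constrained. So it has a vertex $\mathbf y'$. The vertex solves a nonsingular integer system with rows of $\ell_1$-norm at most $B$ and right sides bounded by $2B$. Cramer's rule and Hadamard's inequality give $\|\mathbf y'\|_\infty\le2MB^M$.

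Obtain $g$ from $f^+$ by replacing each rounded value $y_i$ with $y_i'$. Then $g(X)-g(Y)=\mathbf y'\cdot N+T_0$, whose mean absolute value is at most $e^{CJ^6}$. On the event above, this difference and $f^+(X)-f^+(Y)$ are equal, or both at least $B$, or both at most $-B$. Their images under $\psi$ then differ by at most $e^{-B}$. Together with (6), this proves the lemma. $\square$

We also need a bracketing inequality. Suppose $f^-\le f\le f^+$. Form $U^\pm$ from $f^\pm$ with the same $W$, using distribution functions $F^\pm$ such that $\|F^\pm-F\|_\infty\le\kappa$. Then $U^--\kappa\le U_f\le U^++\kappa$, and hence
$$|G(U_f)-G(U^+)|\le j^2\,(U^+-U^-+3\kappa). \tag{7}$$

**Proof of Theorem 2.** *Reductions.* By truncation and dominated convergence we may assume that the $g_t$ are bounded. Round each $g_t$ up and down to a finite set whose open gaps have probability at most $\kappa/p$ under the law of $g_t(Y_t)$. The uniform distance between distribution functions is subadditive under convolution, so (7) applies, with $\kappa$ as small as we please. Suppose the theorem holds for finitely valued components. Applying it to $f^\pm$ with accuracy $\delta/(10j^2)$, both for $G$ and for the identity, then proves it for $f$.

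So assume the $g_t$ finitely valued, and rename $g_t(X_t),g_t(Y_t)$ as $X_t,Y_t$. Let $J=\lceil Cj^2/\delta\rceil$. Append to each vector $n\ge J^2$ independent symmetric signs, scaled down so far that they only break ties. The mid-rank $r$ of the new sum equals $U_f$ with $W$ replaced by the mid-rank of the sum of the signs. That variable converges in law to $W$ as $n\to\infty$. It is therefore enough to show that
$$|\mathbb EG(r(X))-\mathbb EG(r(Y))|\le\delta .$$
Centre every coordinate at a median, leaving the signs unchanged. Because of the appended signs, a common rescaling achieves $\sum_t\mathbb E\min\{1,Y_t^2\}=J^2$. Take $g$ and $\rho$ from Lemma 2.

*Moments of $\rho$.* We use the identity
$$\psi(y)=\frac12+\int_0^\infty\frac{\sin\theta y}{\sinh\pi\theta}\,d\theta .$$
Define $\rho_0$ like $\rho$, but start the integral at $\theta_0=e^{-J-CJ^6}$, with $C$ from Lemma 2. Then $\mathbb E|\rho-\rho_0|\le e^{-J}$ under both $X$ and $Y$. Moreover,
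$$\rho_0(v)=\int e^{i\theta g(v)}\,\overline{\Phi(\theta)}\,dw(\theta)$$
for a complex measure $w$ of total variation at most $H=CJ^6$. In particular $|\rho_0|\le H$. Expanding the power and using Lemma 1 gives
$$|\mathbb E\rho_0(X)^l-\mathbb E\rho_0(Y)^l|\le2H^le^{-m/(Cl)}.$$
Also $|\rho^l-\rho_0^l|\le lH^l|\rho-\rho_0|$. Summing over the monomials of $G$, we obtain
$$|\mathbb EG(\rho(X))-\mathbb EG(\rho(Y))|\le(CH)^j\big(e^{-J}+e^{-m/(Cj)}\big)=O(1/J). \tag{8}$$
The last step uses $j\le\sqrt J$ and the fact that $m$ is at least a large multiple of $j^2\log J$.

*From $\rho$ to $r$.* By symmetry $\mathbb E\rho(Y)=1/2$. So (8), applied to the identity, gives $\mathbb E\rho(X)=1/2+O(1/J)$. Lemma 2 then gives $\mathbb Er(X)\le1/2+O(1/J)$. The same argument for $-f$, whose mid-rank is $1-r$, gives $\mathbb Er(X)\ge1/2-O(1/J)$. Consequently
$$\mathbb E|r-\rho|=2\,\mathbb E(r-\rho)_+-\mathbb E(r-\rho)=O(1/J)$$
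under $X$, and likewise under $Y$. With $|G'|\le j^2$ and (8), the total error is $O(j^2/J)$. This is at most $\delta$ by the choice of $J$. $\square$

The algorithm uses Theorem 2 in dual form, following Bazzi [19]. Given $j$ and $\delta\le1/2$, put $\kappa=\delta/(15j^2)$ and $m=\lceil Cj^2\log(j/\kappa)\rceil$. Divide each axis into at most $L$ *cells*, each a point or an open interval. We require every open cell to have mass at most $\kappa/(2pd)$ under the corresponding marginal of $\mu$.

A *cylinder* prescribes the cells of at most $m$ coordinates. Let $\mathcal Q$ be the set of linear combinations of cylinder indicators with coefficients bounded in absolute value by $2(2pL/\kappa)^m$.

**Lemma 3** *Let $\mu$ be a product measure, let $f\in\mathcal A_d$ have bounded components, and let $G$ be as in Theorem 2. Put $G_f(v)=\mathbb E_WG(U_f(v))$, with ranks taken under $\mu$. Then some $Q\in\mathcal Q$ satisfies $Q\ge G_f$ on all of $\mathbb R^p$ and $\int(Q-G_f)\,d\mu\le\delta$.*

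**Proof of Lemma 3.** Let $g_t^+$ and $g_t^-$ be the supremum and infimum of $g_t$ on each cell. If $g_t^-(y)<s<g_t^+(y)$, the cell of $y$ is open and contains one of the at most $2d$ boundary points of $\{g_t>s\}$. Hence the distribution functions of $g_t^-$, $g_t$ and $g_t^+$ differ by at most $\kappa/p$ at their common continuity points, and so everywhere.

On the finite set of cell vectors, obtain a product measure $\mu'$ by mixing each marginal of $\mu$ with the uniform distribution, which gets weight $\kappa/p$. On that set $\mu\le2\mu'$, and the two measures are within total variation distance $\kappa$. Let $U^\pm$ be the ranks of $f^\pm=\sum_tg_t^\pm$ under $\mu'$. By (7), with $2\kappa$ in place of $\kappa$,
$$G_f\le G^*:=\mathbb E_W\big[G(U^+)+j^2(U^+-U^-+6\kappa)\big].$$
The function $G^*$ depends only on the cells and takes values in $[0,3j^2]$. Its mean under $\mu'$ is $\int_0^1G+6j^2\kappa$. By Theorem 2, its mean under any $m$-copy of $\mu'$ is larger by at most $3j^2\kappa$.

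Linear programming duality now gives $Q\ge G^*$ in the span of the cylinder indicators with $\int(Q-G^*)\,d\mu'\le3j^2\kappa$. Therefore
$$\int(Q-G_f)\,d\mu\le6j^2\kappa+\int G^*d\mu-\int_0^1G\le15j^2\kappa=\delta .$$

Finally, $Q\ge0$ and $\int Q\,d\mu'\le2$. So every conditional mean of $Q$ given at most $m$ coordinates is at most $2(pL/\kappa)^m$. The Hoeffding decomposition
$$Q=\sum_{|K|\le m}\ \sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\,\mathbb E_{\mu'}[Q\mid v_{K'}]$$
shows that $Q\in\mathcal Q$. $\square$

### Upper bounds

The learner builds a small partition of $\mathbb R^p$ and then orders its parts. The energy argument is that of weak regularity [20], the treatment of free branches resembles the dense model theorem [21], and the merging step follows calibrated multiaccuracy [22]. Pointwise polynomial bounds were used against an arbitrary second distribution by Goel et al. [23].

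**Proof of Theorem 1, upper bounds.** Assume there is no conflict. Then $c_{zz'}=0$ for all free $z,z'$, as the choice $x=e_z+e_{z'}$ shows. We also claim:

$(*)$ The free rows of $c$ are all nonnegative, all nonpositive, or all nonnegative multiples of one row.

If no free row has entries of both signs, this follows by taking $x=\mathbf 1$. If row $z$ has both signs, the hyperplane $(cx)_z=0$ meets the open positive orthant. Every other free row must vanish on that intersection, since otherwise a small perturbation of $x$ gives a conflict. It is therefore a multiple of row $z$, and the multiple cannot be negative. This proves $(*)$.

It suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon$ is an integer. Take $\delta=\varepsilon^2$, with $j=1$ in case (i) and $j=1/\varepsilon$ in case (ii). Then $m=O(\log(1/\varepsilon))$ and $m=O(\varepsilon^{-2}\log(1/\varepsilon))$, respectively.

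Cut the axes at the coordinates of $\operatorname{poly}(pd/\varepsilon)$ samples from $\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the cells meet the requirement of Lemma 3 with probability at least $0.9$. On $\{-1,0,1\}^p$ we simply cut at $-1,0,1$. All later access to the data is through statistical queries, which sample means answer correctly with overall probability at least $0.9$.

*Step 1: the model of a partition.* For a set $E$ write $x_E=(\mathcal D_1(E),\dots,\mathcal D_k(E))$. Given a partition, obtain nonnegative estimates $\hat x_E$ for its parts, with total $\ell_1$ error at most $\zeta=\varepsilon^4/(256k)$.

Call a part $E$ *regular* if $\lambda\cdot\hat x_E>\varepsilon\|\hat x_E\|_1$, and then put $w_E=\hat x_E/(\lambda\cdot\hat x_E)$. Let $\mathcal R$ be the union of the regular parts. Define $\widetilde{\mathcal D}_a$ to be $w_{E,a}\,\mu$ on each regular $E$, and $\mathcal D_a$ outside $\mathcal R$. Directly from the definitions,
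$$\sum_a\lambda_a\widetilde{\mathcal D}_a=\mu,\quad\|w_E\|_1\le\frac1\varepsilon,\quad\sum_{E\subseteq\mathcal R}\|x_E-\mu(E)w_E\|_1\le\frac{2\zeta}{\varepsilon},\quad\mu(\mathcal R^c)=O(\varepsilon). \tag{9}$$

*Step 2: refinement.* Start with the trivial partition. In each round and for each $a$, find $Q_a\in\mathcal Q$ that maximizes, to within $\varepsilon$, the concave function
$$\Psi_a(Q)=\int_{\mathcal R}\min\{Q,1\}\,d\mathcal D_a-\int_{\mathcal R}\max\{Q,0\}\,d\widetilde{\mathcal D}_a .$$
The coefficients of $Q$ range over a box whose dimension and side are $(pd/\varepsilon)^{O(m)}$. Each coordinate of a supergradient is a combination of means of known functions bounded by $1/\varepsilon$. Projected supergradient ascent therefore finds $Q_a$ with $(pd/\varepsilon)^{O(m)}$ steps and queries, of tolerance $(pd/\varepsilon)^{-O(m)}$.

Estimate $(\mathcal D_a-\widetilde{\mathcal D}_a)(T)$ to within $\varepsilon$ for all $a$ and all sets $T=\{Q_a>s\}$ with $s\in\{0,\varepsilon,\dots,1-\varepsilon\}$. If no estimate exceeds $2\varepsilon$, stop. Otherwise split every part by one offending set $T$. Estimate the new vectors with total error at most $\zeta$. Then merge the parts whose normalized estimates $\hat x/\|\hat x\|_1$ lie in the same cube of a grid of side $\varepsilon^2/(8k^2)$. Parts with estimate zero form one further group. The number of parts is thus always $\operatorname{poly}(1/\varepsilon)$.

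To bound the number of rounds, put $\eta_E=x_E/\|x_E\|_1$, ignoring null parts, and consider the energy
$$\sum_E\|x_E\|_1\|\eta_E\|_2^2\in[0,k].$$
The linear form $\ell_E(x)=x_a-w_{E,a}\,\lambda\cdot x$ has Euclidean norm at most $2/\varepsilon$. Summing over regular parts, we have $\sum\ell_E(x_{E\cap T})\ge\varepsilon$, while $\sum|\ell_E(x_E)|\le\varepsilon/2$ by (9). Hence
$$\sum_E\|x_{E\cap T}\|_1\,\|\eta_{E\cap T}-\eta_E\|_2\ge\varepsilon^2/4.$$
By the Cauchy–Schwarz inequality, splitting raises the energy by at least $\varepsilon^4/(16k)$.

Merging lowers the energy of the estimated vectors by at most $\varepsilon^4/(64k)$. The function $\|x\|_2^2/\|x\|_1$ is $2$-Lipschitz in $\ell_1$ on the nonnegative orthant, so the true loss exceeds this by at most $4\zeta$. Each round thus gains at least $\varepsilon^4/(32k)$, and there are $O(\varepsilon^{-4})$ rounds.

*Step 3: the final model preserves rank moments.* Let $\bar Q_a$ be $Q_a$ clipped to $[0,1]$. It lies within $\varepsilon$ of the average of the indicators of the tested sets. At termination, therefore,
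$$\Psi_a(Q_a)\le\int\bar Q_a\,d(\mathcal D_a-\widetilde{\mathcal D}_a)\le O(\varepsilon),$$
and so $\sup_{\mathcal Q}\Psi_a\le O(\varepsilon)$.

Fix $f\in\mathcal A_d$ with bounded components. By truncation, such functions give the same supremum of $A_c$ as all of $\mathcal A_d$. Let $\sigma_a$ and $\tilde\sigma_a$ be the images of $\mathcal D_a$ and $\widetilde{\mathcal D}_a$ under $U_f$. Since $\widetilde{\mathcal D}_a\le\mu/\varepsilon$ on $\mathcal R$, the function $Q$ of Lemma 3 satisfies
$$\Psi_a(Q)\ge\int G\,d(\sigma_a-\tilde\sigma_a)-\delta/\varepsilon .$$
Apply this to $G$ and to $1-G$. The total masses differ by $O(\varepsilon)$, so
$$\Big|\int G\,d(\sigma_a-\tilde\sigma_a)\Big|=O(\varepsilon) \tag{10}$$
uniformly over polynomials $G:[0,1]\to[0,1]$ of degree at most $j$.

*Step 4: the final model preserves the criterion.* Write $\Gamma(\sigma)=\sum_{a<b}c_{ab}\langle\sigma_a,\sigma_b\rangle$. Both $\sum\lambda_a\sigma_a$ and $\sum\lambda_a\tilde\sigma_a$ are Lebesgue measure on $[0,1]$. So if $b$ is not free, $\sigma_b$ and $\tilde\sigma_b$ have density at most $1/\lambda_b$.

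Every pair with $c_{ab}\ne0$ contains such a branch, so ties of rank have probability zero in that pair. The rank preserves the order of $f$ weakly and breaks its ties symmetrically. Hence $A_c(f)=\Gamma(\sigma)$. We claim that
$$\Gamma(\tilde\sigma)=\Gamma(\sigma)+O(\varepsilon). \tag{11}$$

In case (i), alignment gives $\Gamma(\sigma)=\sum_as_a\int(u-\frac12)\,d\sigma_a(u)$, and likewise for $\tilde\sigma$. So (10) with $j=1$ proves (11).

In case (ii), let $\xi,\xi'$ be independent variables on $[-\pi,\pi]$ whose density is the Jackson kernel [14]. This is an even trigonometric polynomial of degree at most $j$, and $\mathbb E|\xi|=O(1/j)$. For $u=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$, let $u^\xi=(1+\cos(\theta+\xi))/2$. Then
$$P(u,u')=\tfrac12\,\mathbb E\operatorname{sgn}\big(u^\xi-u'^{\,\xi'}\big)$$
is a polynomial of degree at most $j$ in each variable, with values in $[-\frac12,\frac12]$. Moreover,
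$$\big|P(u,u')-\tfrac12\operatorname{sgn}(u-u')\big|\le\mathbb P\big(2|u-u'|\le|\xi|+|\xi'|\big).$$
The integral of the right side in either variable is $O(1/j)$. By the density bound, replacing $\frac12\operatorname{sgn}$ with $P$ changes both $\Gamma(\sigma)$ and $\Gamma(\tilde\sigma)$ by $O(\varepsilon)$. Applying (10) to one variable at a time proves (11).

*Step 5: some score constant on the parts is nearly as good as $f$.* For regular $E$, let $\omega_E$ be the law of $U_f$ under $\mu(\cdot\mid E)$, or the uniform law if $\mu(E)=0$. Put $\sigma_a^0=\sum_{E\subseteq\mathcal R}\mathcal D_a(E)\,\omega_E$. Let $\sigma_a^1$ be the image under $U_f$ of $\mathcal D_a$ restricted to $\mathcal R^c$.

By (9), $\tilde\sigma_a$ is within $O(\varepsilon)$ of $\sigma_a^0+\sigma_a^1$ in total variation, and $\sigma_a^1$ has mass $O(\varepsilon)$ unless $a$ is free. Since $c$ vanishes between free branches,
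$$\Gamma(\tilde\sigma)=\Gamma(\sigma^0)+\sum_{z\text{ free}}\int\sum_bc_{zb}\langle\delta_u,\sigma_b^0\rangle\,d\sigma_z^1(u)+O(\varepsilon),$$
where $\delta_u$ is the point mass at $u$. Each $\langle\delta_u,\sigma_b^0\rangle$ is continuous and nondecreasing in $u$. By $(*)$, the integrands have a common maximizer $u^*\in[0,1]$. Moving every $\sigma_a^1$ to $u^*$ therefore loses at most $O(\varepsilon)$.

Give $\mathcal R^c$ the score $u^*$, and give each regular part an independent score drawn from $\omega_E$. Since $\langle\omega_E,\omega_E\rangle=0$, the expected criterion is the value of $\Gamma$ after the move. By (11), some $h$ constant on the parts has $A_c(h)\ge A_c(f)-O(\varepsilon)$.

*Step 6: finding that score.* By (1), a score constant on the parts has value
$$\tfrac12\sum_{\{E,E'\}}c(x_E,x_{E'})\operatorname{sgn}(h_E-h_{E'}).$$
Using the estimated vectors changes this by $O(\varepsilon)$.

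In case (i), sort the parts by $(s\cdot\hat x_E)/(\lambda\cdot\hat x_E)\in[-\infty,\infty]$, with $0/0$ arbitrary. This maximizes every term.

In case (ii), break the ties of an optimal order, which can be done without loss. Cut it into $O(1/\varepsilon)$ consecutive blocks, each a single part or of total $\ell_1$ mass at most $\varepsilon$. Tying the parts within each block costs $O(\varepsilon)$, so $O(1/\varepsilon)$ score levels suffice. Round the estimates to multiples of $\varepsilon$ divided by the number of parts. The criterion depends only on the total vector at each level. Dynamic programming over the parts finds all attainable lists of totals in time $(1/\varepsilon)^{O(1/\varepsilon)}$, and we return a best assignment.

In both cases the total time is $(pd/\varepsilon)^{O(m)}$, and the output can be evaluated within the same bound. $\square$

### Lower bounds

The counting argument is the standard one for orthogonal families [24]. The construction for case (iii) uses the voting polynomials of Aspnes et al. [25].

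**Proof of Theorem 1, lower bounds.** In each case we construct a null instance $\mathcal D^0$ and admissible instances
$$\mathcal D_a^K=\mathcal D_a^0+(\alpha_a\chi_K+\beta_a\chi_K')\,\nu,\qquad K\in\mathcal K .$$
Here $\nu$ is a probability measure, $\alpha$ and $\beta$ are fixed vectors, and each of $(\chi_K)$ and $(\chi_K')$ is an orthonormal family in $L^2(\nu)$. Superscripts on $A_c$ indicate the instance. For every $K$ we shall find a linear $f$ with
$$A_c^K(f)\ge\sup_hA_c^0(h)+2\varepsilon. \tag{12}$$

To see that this suffices, fix the learner's random bits and answer all queries according to $\mathcal D^0$. By Bessel's inequality, each answer is invalid for only $O(\tau^{-2})$ indices $K$. For the resulting output $h$, Bessel's inequality in $L^2(\nu)$ and $L^2(\nu\otimes\nu)$ gives
$$\sum_K\big(A_c^K(h)-A_c^0(h)\big)^2=O(1).$$
By (12), $h$ is an acceptable output for only $O(\varepsilon^{-2})$ indices. An oracle for instance $K$ may give the null answer whenever that answer is valid. Averaging over the random bits, we conclude that
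$$\text{cost}+\varepsilon^{-2}=\Omega(|\mathcal K|). \tag{13}$$

For cases (i) and (ii), let $\nu$ and all $\mathcal D_a^0$ be uniform on $\{-1,1\}^p$, so that $A_c^0\equiv0$. Let $\mathcal K$ consist of the subsets of $\{1,\dots,p-1\}$ of an odd size $n$. Put $\chi_K=\prod_{t\in K}v_t$ and $\chi_K'=v_p\chi_K$. Any $\alpha,\beta\in\lambda^\perp$ with $\|\alpha\|_\infty+\|\beta\|_\infty\le1$ give admissible instances with $\mu=\nu$.

Note that $\mathbb R^k=\lambda^\perp\oplus\mathbb R\mathbf 1$. It follows that $(c,\lambda)$ is aligned exactly when $c$ vanishes on $\lambda^\perp\times\lambda^\perp$, in which case one may take $s=c\mathbf 1$. Below, $X$ and $Y$ are independent with law $\nu$.

*Case (i).* Since $c\ne0$, we can choose $\alpha\in\lambda^\perp$ with $c(\alpha,\mathbf 1)\ne0$. Take $\beta=0$ and $f=\sum_{t\in K}v_t$. By (1),
$$A_c^K(f)=\tfrac12\,c(\alpha,\mathbf 1)\,\mathbb E\big[\chi_K(X)\operatorname{sgn}(f(X)-f(Y))\big].$$
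Condition on the set of coordinates where $X$ and $Y$ differ. The expectation vanishes unless this set contains $K$, which happens with probability $2^{-n}$. In that event it is the top Fourier coefficient of majority on $n$ bits, whose absolute value is $2^{1-n}\binom{n-1}{(n-1)/2}$.

So one of $\pm f$ has value at least $|c(\alpha,\mathbf 1)|4^{-n}$. Thus (12) holds for an odd $n=\Theta(\log(1/\varepsilon))$.

*Case (ii).* Choose $\alpha,\beta\in\lambda^\perp$ with $c(\alpha,\beta)<0$. Average (1) over the two scores
$$f_\pm=\pm\sum_{t\in K}v_t+\tfrac12v_p .$$
Their contributions cancel outside the event $E=\{\sum_KX_t=\sum_KY_t\}$. On $E$, both scores compare $X_p$ with $Y_p$, and $\chi_K(X)=\chi_K(Y)$. Since $n$ is odd, $\mathbb E[\chi_K(X)\mathbf 1_E]=0$, so the terms involving the vector $\mathbf 1$ vanish. The average is therefore
$$-\tfrac14\,c(\alpha,\beta)\,\mathbb P(E)=\tfrac14|c(\alpha,\beta)|\binom{2n}{n}4^{-n}\ge\frac{|c(\alpha,\beta)|}{8\sqrt n}.$$
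Thus (12) holds for an odd $n=\Theta(\varepsilon^{-2})$.

In both cases $|\mathcal K|=\binom{p-1}{n}\ge p^{n/2}$ when $p\ge\varepsilon^{-5}$ and $\varepsilon$ is small. Now (13) gives the stated bounds.

*Case (iii).* Let $z,z',x$ witness a conflict. For small $\eta,\eta'>0$, define the nonnegative vectors
$$y'=\frac{\eta\,e_z}{(cx)_z},\quad y''=-\frac{\eta\,e_{z'}}{(cx)_{z'}},\quad y=y'+y'',\quad x'=y+\eta'x,\quad x''=\mathbf 1-y-x'.$$
They satisfy
$$c(y,x')=0,\qquad c(y,x'')=c(y,\mathbf 1),\qquad c(x',x'')=c(y,\mathbf 1)+\eta'c(x,\mathbf 1).$$
Fix $\eta$. Then fix $\eta'$ so small that the last two numbers have a nonnegative product, and so that
$$\gamma:=c(y',x')+c(x',y'')+c(y',y'')=3c(y',y'')+2\eta\eta'\ne0 .$$

Embed $\{-1,1\}^n$ in $\{-1,0,1\}^p$ by listing all multilinear monomials of degree at most $C_2\sqrt n$ and padding with zeros, keeping $v_p=0$. The constant $C_2$ is chosen below. Such an embedding exists with $n=\Theta((\log p/\log\log p)^2)$. Let $\nu$ be the image of the uniform distribution, and let $\chi_K$ run over the $2^n-1$ nonconstant parities. Set
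$$\mathcal D_a^0=y_a\nu+x_a'\delta_0+x_a''\delta_{e_p},\qquad\alpha=y'-y'',\qquad\beta=0 .$$
Because $z$ and $z'$ are free, the mixture $\mu$ of every instance is carried by $\{0,e_p\}$. It is therefore a product measure. By (1), every score has null value at most
$$A_0=\tfrac12|c(y+x',x'')|.$$

In instance $K$, the mass $y'$ lies on $\{\chi_K=1\}$ and the mass $y''$ lies on $\{\chi_K=-1\}$. Consider the number of minus signs in $K$. Take a polynomial in this number with simple roots at the half-integers within $C_2\sqrt n/3$ of $|K|/2$. For large $C_2$, it is a linear function $P_K$ of the embedded features. With the right overall sign, Chebyshev's inequality shows that it has the sign of $\chi_K$ outside a set of $\nu$-measure $O(C_2^{-2})$.

Let $f=\operatorname{sgn}(\gamma)P_K+Bv_p$. Choose $|B|>\max|P_K|$, with the sign of $B$ such that the comparisons with $e_p$ contribute $A_0$. By (1),
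$$A_c^K(f)\ge A_0+|\gamma|/2-O(C_2^{-2}).$$
For a large constant $C_2$, (12) holds for all $\varepsilon\le|\gamma|/8$. Then (13) gives cost $\Omega(2^n)$ for fixed $\varepsilon$ and large $p$. $\square$

The algorithm would inherit any improvement of Theorem 2. The lower bounds therefore show that $j^2$ there cannot be replaced by a smaller power of $j$, and that the order $\log(1/\delta)$ is needed when $j=1$.

## Examples

Take the unweighted criterion of [1], with $c_{ab}=1$ for $a<b$. It has a conflict exactly when at least two branches are free. For $k=2$ it is always aligned, with $s=(1,-1)$. For $k=3$ alignment means $\lambda_1-\lambda_2+\lambda_3=0$. For $k\ge4$ the matrix $c$ has rank at least four, so alignment is impossible. Theorem 1 gives the following table.

| Branches and mixture | Exponent of $p$ in the SQ cost |
|---|---|
| $k=2$, or $k=3$ with $\lambda_2=1/2$ | $\Theta(\log(1/\varepsilon))$ |
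| All other cases with at most one free branch | $\varepsilon^{-2}$, up to a logarithmic factor |
| Two or more free branches | unbounded at a fixed $\varepsilon$ |

The two ontologies in [1] have $k=3$ and $k=4$. Suppose that, for any $k\ge3$, the equal mixture of the branches has independent features. Then the unweighted criterion falls under case (ii). The weights $c_{ab}=b-a$, which charge more for confusing distant rates, are aligned with $s_a=-ka$. This change of criterion lowers the exponent from about $\varepsilon^{-2}$ to $\log(1/\varepsilon)$. For a mixture with unequal positive proportions, the weights $\lambda_a\lambda_b(b-a)$ do the same.

## Conclusion

When one prescribed mixture of the branches has independent features, two algebraic conditions decide the SQ cost of competing with the best additive ontology function. A conflict between free branches rules out a polynomial approximation scheme. Without a conflict such a scheme exists, and alignment decides whether its exponent is logarithmic or nearly quadratic in $1/\varepsilon$. The constants in our proofs are large, and we make no claim about practical running times.

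Three problems remain open.

- Can the factor $\log(1/\varepsilon)$ be removed from the exponent in case (ii)?
- What is the classification when several different mixtures are assumed to be product measures?
- What is the optimal dependence on $k$ when the number of branches grows with $p$?
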